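# Sharp conditions for the strong consistency of fastMI

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator `fastMI` of Purkayastha and Song computes mutual information (MI) from ranks and a self-consistent Fourier density estimate. Its existing consistency theorem requires copula densities bounded away from zero and infinity, and a frequency filter of volume $o(\sqrt n)$. We prove almost sure consistency in dimension $d$ whenever the copula density satisfies $\int c\ln^{d-1}(e+c)<\infty$, simultaneously for all growing frequency windows inside a cube of volume $o(n)$. For two scalar variables the condition on $c$ says only that MI is finite. Neither the integrability condition nor the order of the window can be improved. A tapered version is strongly consistent under finite copula entropy in every dimension. It is also $\sqrt n$-efficient, with arbitrary continuous margins, for a class of unbounded copula densities containing the Gaussian, Clayton and Gumbel families.

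## 1. Introduction

Mutual information vanishes only under independence and is unchanged by monotone transformations of the coordinates. It is therefore natural to estimate it from ranks, and to ask for guarantees that assume little beyond its finiteness.

Such guarantees exist for some estimators. Estimators based on data-dependent partitions are strongly consistent under finiteness of the target [17, 20]. The nearest-neighbour entropy estimator is strongly consistent for compactly supported densities of finite entropy [6], and a rank-based relative is strongly consistent for Rényi information of certain orders below one [12]. Uniform-in-bandwidth consistency [4], efficiency [2] and minimax rates [9] have been obtained under regularity conditions on the density of the raw data.

Much less is known about `fastMI` [14], which combines the probit transformation [7] with the self-consistent density estimator [1, 11]. Theorem 2 of [14] asserts convergence in probability under three requirements: the copula densities are bounded away from zero and infinity, the characteristic functions are integrable, and the filter has volume $o(\sqrt n)$. The companion paper [15] states almost sure convergence under the same restrictions and additional smoothness. Boundedness excludes every dependent model in the simulations of [14].

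Arguments for partitions and nearest neighbours do not carry over. The kernel behind `fastMI` depends on the data, changes sign and is not integrable. It is also evaluated at the same dependent rank scores from which it was built.

In this paper we find the limits of consistency for `fastMI`. Theorem 1 removes both density bounds and the condition on the characteristic function, enlarges $o(\sqrt n)$ to $o(n)$, and gives almost sure convergence for data-dependent windows. Theorems 2 and 3 show that its two hypotheses are sharp. Theorem 4 shows that a tapered version is strongly consistent under finite entropy and efficient for smooth unbounded copula densities, whatever the margins. We know of no earlier MI estimator proved to have both properties.

The exponent $d-1$ comes from multiple Fourier series. There, Zygmund's inequality [21] gives convergence in measure on $L\log^{d-1}L$, and divergence results are due to Getsadze [8], Konyagin [10] and Tkebuchava [19]. Our counterexample uses random translates in the manner of Stein [18]. What is new is the passage to rank data and to logarithms of fitted values, and a divergent example with uniform margins.

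Sections 2 and 3 define the estimator, and Section 4 states the results. Section 5 treats standard copula families and Section 6 concludes. Proofs are in Section 7.

## 2. Methods

### 2.1. Mutual information through copula entropy

Let $X\in\mathbb R^p$, $Y\in\mathbb R^q$ and $d=p+q$. We observe $n$ independent copies of $Z=(X,Y)$, which has continuous univariate distribution functions and copula density $c_Z$. For a copula density $c$ put $J(c)=\int c\ln c$. If $J(c_Z)<\infty$, then $J(c_X)$ and $J(c_Y)$ are finite by Jensen's inequality, and
$$MI=J(c_Z)-J(c_X)-J(c_Y).$$
We call each of $X,Y,Z$ a *block*, and describe the method for a block of dimension $m$ with copula density $c$.

### 2.2. Probit transformation

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and $\varphi_m$ the $m$-variate density. Let $U_i\sim c$ be the probability integral transform of observation $i$, and let $V_i=\Phi^{-1}(U_i)$ coordinatewise. Then $V_i$ has standard normal margins and density
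$$g(v)=c\{\Phi(v)\}\varphi_m(v).$$
With $R_{ij}$ the rank of observation $i$ in coordinate $j$, the normal scores are $\hat V_{ij}=\Phi^{-1}\{R_{ij}/(n+1)\}$. The divisor $n+1$ keeps them finite. An estimate $\hat g$ of $g$ gives the fitted values $\hat c_i=\hat g(\hat V_i)/\varphi_m(\hat V_i)$.

### 2.3. The estimator fastMI

In [14], $J(c)$ is estimated by the average of $\ln\hat c_i$. A Fourier estimate need not be positive, so a convention is needed to define this average, and [14] gives none. We use one that has no tuning parameter. Every copula density satisfies
$$\Pr\{c(U)\le x\}=\int_{c\le x}c\le x, \tag{1}$$
so the $t$-quantile of $c(U)$ is at least $t$. We floor the ordered values $\hat c_{(1)}\le\dots\le\hat c_{(n)}$ at half this bound:
$$\hat J=\frac1n\sum_{k=1}^n\ln\max\Big\{\hat c_{(k)},\frac{k}{2n}\Big\},\qquad \widehat{MI}_{fast}=\hat J_Z-\hat J_X-\hat J_Y. \tag{2}$$
When no value lies below its floor, (2) is the formula of [14].

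## 3. Self-consistent density estimation

### 3.1. Formulation

Write $\mathcal Ff(t)=\int e^{\mathrm it^\top v}f(v)\,dv$ and $\psi=\mathcal Fg$. Let $\hat P_n$ be the empirical law of the scores, $\mathcal C=\mathcal F\hat P_n$, and $\tau_n=2\sqrt{n-1}/n$. A *filter* is a symmetric set $A_n\subset\{|\mathcal C|\ge\tau_n\}$ contained in a *window* $W_n=\prod_{j\le m}[-T_j,T_j]$. The stable self-consistent estimate [1, 11, 14] is
$$\hat g=\mathcal F^{-1}(\kappa\,\mathcal C\,1_{A_n}),\qquad \kappa=\frac{n}{2(n-1)}\Big\{1+\sqrt{1-\tau_n^2/|\mathcal C|^2}\Big\}. \tag{3}$$
The *full filter* is $W_n\cap\{|\mathcal C|\ge\tau_n\}$. The *contiguous filter* of [11, 14] is its connected component containing the origin.

### 3.2. Admissible filters

Fix a deterministic sequence $b_n\to\infty$. A sequence of windows and filters, possibly data-dependent, is *admissible* if
$$\min_jT_j\to\infty,\qquad \max_jT_j\le b_n,\qquad \int_{W_n\setminus A_n}|\mathcal C|^2\to0. \tag{4}$$

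*Remark 1.* If $b_n^m=o(n)$, the full filter always meets the last condition, since the integral is at most $\tau_n^2(2b_n)^m$. So does any filter obtained from it by deleting a set of vanishing volume.

*Remark 2.* In [14], $A_n$ is required to have volume $o(\sqrt n)$ and its complement to have vanishing volume. These conditions cannot both hold literally. Following [1] and Remark 1 of [14], we read them as saying that the window is a growing cube of volume $o(\sqrt n)$, from whose full filter a set of vanishing volume is deleted. This is a special case of (4).

### 3.3. A tapered version

Fix an even $C^\infty$ function $\omega$ with $1_{[-1/2,1/2]}\le\omega\le1_{[-1,1]}$. Let $K_T=\mathcal F^{-1}\prod_j\omega(t_j/T_j)$, a flat-top kernel in the sense of [16]. Replacing the factor $\kappa1_{A_n}$ in (3) by this taper gives $\tilde g=K_T*\hat P_n$. We write $\tilde c_i$, $\tilde J$ and $\widetilde{MI}$ for the resulting quantities in (2).

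## 4. Theoretical guarantees

### 4.1. Large sample properties

**Theorem 1.** *Suppose that $b_n^d/n\to0$ and*
$$\int c_Z\ln^{d-1}(e+c_Z)<\infty. \tag{5}$$
*There is an event of probability one on which $\widehat{MI}_{fast}\to MI$ for every admissible choice of windows and filters in the three blocks. On this event the floor in (2) changes only $o(n)$ terms. If $p=q=1$, condition (5) is equivalent to $MI<\infty$.*

When the densities are square integrable, as [14] assumes, the filter may have any shape.

**Corollary 1.** *Let $b_n^d/n\to0$. In each block, suppose that $g\in L^2$, that $W_n=[-b_n,b_n]^m$, and that $\int_{\mathbb R^m\setminus A_n}|\psi|^2\to0$ almost surely. Then $\widehat{MI}_{fast}\to MI$ almost surely. The contiguous filter meets the last requirement whenever $\{\psi\ne0\}$ is connected.*

In the next two theorems, every block uses the full filter in $[-T_n,T_n]^m$, with $T_n\to\infty$ deterministic.

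**Theorem 2.** *Let $d\ge3$ and $T_n^d/n\to0$. Let $\Xi\ge0$ be nondecreasing with $\Xi(x)=o(\ln^{d-1}x)$. There is a copula density with $\int c_Z\,\Xi(c_Z)<\infty$ and $J(c_Z)<\infty$ for which $\widehat{MI}_{fast}\to\infty$ in probability along a subsequence.*

Thus no choice of $T_n$ in this range, however slowly growing, allows (5) to be weakened to another condition of this form.

**Theorem 3.** *Let the $d\ge2$ coordinates of $Z$ be independent, so that $MI=0$. If $T_n^d/n\to\infty$ and $T_n\le n^{2/(2d-1)}$, then for some $\eta>0$,*
$$\liminf_n\Pr\{\widehat{MI}_{fast}\ge\eta\ln(T_n^d/n)\}>0.$$

Call a function *tame* if it is $C^\infty$ and it and each of its derivatives grow at most polynomially.

**Theorem 4.** *(a) If $J(c_Z)<\infty$ and $b_n^d/n\to0$, then with probability one $\widetilde{MI}\to MI$ for all windows with $\min_jT_j\to\infty$ and $\max_jT_j\le b_n$.*

*(b) Take every $T_j$ equal to $n^{1/(4d+8)}$. If $L=\ln c\circ\Phi$ is tame in each block, then*
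$$\widetilde{MI}=\frac1n\sum_{i=1}^n\ln\frac{c_Z(U_{Zi})}{c_X(U_{Xi})c_Y(U_{Yi})}+o_P(n^{-1/2}).$$
*Hence $\sqrt n(\widetilde{MI}-MI)$ converges in law to $N(0,\sigma^2)$, where $\sigma^2$ is the variance of one summand.*

The centred summand is the influence function of MI in the nonparametric model, so $\sigma^2$ is the efficiency bound. Compared with [2], part (b) asks for more derivatives of the copula, but it asks nothing of the margins beyond continuity.

### 4.2. Test for independence

Let $p=q=1$, and use the full filter with deterministic admissible windows and $b_n^2=o(n)$. The permutation law of $\widehat{MI}_{fast}$ is then its law under independence. By Theorem 1, each fixed quantile of this law tends to zero. The exact version of the permutation test in [14] is therefore consistent against every alternative with $0<MI<\infty$.

## 5. Examples

The simulations of [14] use Gaussian, Clayton and Gumbel copulas, whose densities are unbounded except at independence. We check that $L$ is tame for each. This also gives (5), so Theorems 1 and 4 both apply.

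For a nonsingular Gaussian copula, $L$ is quadratic. For the other two families, put $x(v)=-\ln\Phi(v)$, $\mu=-x'$ and $\nu=-(\ln x)'$. Mills' inequalities give $\mu,\nu=O(1+|v|)$. Also $\mu'=-\mu(v+\mu)$ and $\nu'=\nu(\nu-v-\mu)$. Hence $x$ and $\ln x$ are tame.

Write $x_j=x(v_j)$ and $s=(x_1^\theta+x_2^\theta)^{1/\theta}$. Then
$$\begin{aligned}
L_{\rm Clayton}&=\ln(1+\theta)+(1+\theta)(x_1+x_2)-(2+1/\theta)\ln(e^{\theta x_1}+e^{\theta x_2}-1),&&\theta>0,\\
L_{\rm Gumbel}&=x_1+x_2-s+(\theta-1)\ln(x_1x_2)+(1-2\theta)\ln s+\ln(s+\theta-1),&&\theta>1.
\end{aligned}$$
Each derivative of positive order of $\ln(e^a+e^b)$ is bounded. The same is true of $\ln(e^a+e^b-1)$ on $a,b\ge0$. The chain rule now shows that all the logarithms above are tame. So is $s=e^{\ln s}$, because it grows polynomially.

## 6. Concluding remarks

For two scalar variables, `fastMI` is strongly consistent whenever its target is finite. In higher dimensions the sharp edge of the frequency window costs exactly $d-2$ further logarithms of integrability, and tapering removes this cost. We have not treated the boundary regime $T_n^d\asymp n$, nor verified (4) for the contiguous filter outside the setting of Corollary 1. Efficiency is proved only for the tapered version.

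## 7. Technical details

### 7.1. Notation and two lemmas

Fix a block. Let $P$ be the law of $V_1$, $P_n$ the empirical law of the $V_i$, and $\gamma$ the standard normal law in the relevant dimension. Lebesgue measure is written $|\cdot|$. Positive constants $C$ and $\eta$ may change between occurrences. Put
$$S_Tf=\mathcal F^{-1}(1_{W_n}\mathcal Ff)=D_T*f,\qquad D_T(v)=\prod_j\frac{\sin T_jv_j}{\pi v_j},\qquad f^\#(v)=\sup_{|s_j|\le1/T_j}|f(v+s)|.$$
Let $H_h\mu$ be the histogram density of a measure $\mu$ on the half-open cells of the grid $h\mathbb Z^m$.

Let $\Psi(x)=x\ell(x)$, where either $\ell(x)=\ln^r(e^r+x)$ for an integer $r\ge1$, or $\ell(x)=1+x$. In both cases $\ell$ is increasing and concave, $\Psi$ is convex, $\Psi'(x)\le C(1+x)$, and $\Psi(ax)\le a^2\Psi(x)$ for $a\ge1$.

The norm $\|f\|_\Psi=\inf\{a>0:\int\Psi(|f|/a)\le1\}$ defines the Orlicz space $L_\Psi$. It is translation invariant and dominates $\|f\|_1$. It tends to zero exactly when $\int\Psi(|f|)$ does. Continuous compactly supported functions are dense in $L_\Psi$, so $K_T*f\to f$ in $L_\Psi$ as $\min_jT_j\to\infty$.

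**Lemma 1.** *Let $g\in L_\Psi$. Let $h=h_n$ be deterministic, with $nh^m\to\infty$ and $n^{-0.7}\le h\le n^{-1/(2m)}$. Then $\bar g_n=H_h\hat P_n\to g$ in $L_\Psi$ almost surely. On the same event, $K_{2T}*\hat P_n\to g$ in $L_\Psi$ whenever $\min_jT_j\to\infty$ and $h\max_jT_j\to0$.*

*Proof. Step 1: the unobserved sample.* Choose $h_0=o(h)$ with $\lambda=nh_0^m\to\infty$, and put $f_n=H_{h_0}P_n$. For every density, the conditions $h_0\to0$ and $nh_0^m\to\infty$ imply $\|f_n-g\|_1\to0$ almost surely [5, Chapter 3].

Let $N_Q$ be the count in an $h_0$-cell $Q$. Call $Q$ heavy if $nP(Q)\ge\ln^2n$, and light otherwise. By Chernoff's bound and the Borel–Cantelli lemma, almost surely $N_Q\le\{1+o(1)\}nP(Q)$ uniformly over the at most $n$ heavy cells. Likewise, eventually $N_Q\le2\ln^2n$ for all light cells; here the union bound is taken over the $n$ observations.

Changing one observation changes
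$$\sum_{Q\text{ light}}h_0^m\,\Psi\{\min(N_Q,2\ln^2n)/\lambda\}$$
by at most $C\ln^2n/n$. By McDiarmid's inequality, this sum differs from its mean by $o(1)$ almost surely. With $N'\sim{\rm Bin}\{n-1,P(Q)\}$, concavity of $\ell$ gives
$$\mathbb E\,h_0^m\Psi(N_Q/\lambda)=P(Q)\,\mathbb E\,\ell\{(1+N')/\lambda\}\le h_0^m\Psi\{P(Q)/h_0^m\}+\ell'(0)P(Q)/\lambda.$$
Jensen's inequality bounds the first term on the right by $\int_Q\Psi(g)$. Summing over heavy and light cells gives $\limsup\int\Psi(f_n)\le\int\Psi(g)$. Fatou's lemma, applied to $\Psi(f_n)+\Psi(g)-\Psi(|f_n-g|)\ge0$, then gives $f_n\to g$ in $L_\Psi$.

*Step 2: ranks barely distort the grid.* The intervals of the $h$-grid with $\gamma$-mass at least $\ln^2n/n$ fill an interval $[-B,B)$. We have $B=O(\sqrt{\ln n})$ and $hB\to0$, so $h\varphi(B)\asymp\ln^2n/n$. Therefore $B\to\infty$ and
$$\eta\ln^2n/n\le\gamma[B,\infty)\le Cn^{-0.3}\ln^2n. \tag{6}$$

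Fix a coordinate $j$. For a grid point $x\in[-B,B]$, let $x'$ be the order statistic of rank $\lceil(n+1)\Phi(x)\rceil$ among $V_{1j},\dots,V_{nj}$. Then $\hat V_{ij}\ge x$ exactly when $V_{ij}\ge x'$.

The points $x$ cut $\mathbb R$ into at most $n$ intervals $\mathcal I$, including two half-lines. The points $x'$ cut it into corresponding intervals $\mathcal I'$. Each $\gamma(\mathcal I')$ has a ${\rm Beta}(k,n+1-k)$ law, where $|k-(n+1)\gamma(\mathcal I)|\le1$ and $k\ge\eta\ln^2n$. Chernoff's bound gives $\max_{\mathcal I}|\gamma(\mathcal I')/\gamma(\mathcal I)-1|\to0$ almost surely.

Let $\theta$ be the piecewise linear increasing bijection of $[0,1]$ that sends each $\Phi(x)$ to $\Phi(x')$. Its slope tends to one uniformly. The function $\beta=\varphi\circ\Phi^{-1}$ is positive and concave, so
$$\beta(u')/\beta(u)\ge\min\{u'/u,\ (1-u')/(1-u)\}.$$
Using this in both directions shows that $\beta\circ\theta/\beta\to1$ uniformly. Thus $\chi_j=\Phi^{-1}\circ\theta\circ\Phi$ sends $x$ to $x'$, has slope tending to one uniformly, and satisfies $\chi_j(0)\to0$. Put $\chi=(\chi_1,\dots,\chi_m)$.

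*Step 3: comparison of the histograms.* For an $h$-cell $Q\subset[-B,B)^m$ we have $\hat P_n(Q)=P_n\{\chi(Q)\}$. Let $Q^-$ be the union of the $h_0$-cells contained in $\chi(Q)$, and $Q^+$ the union of those meeting it. Then
$$\int_{Q^-}f_n\le\hat P_n(Q)\le\int_{Q^+}f_n.$$
Moreover $|Q^\pm|/h^m\to1$ uniformly, and eventually no point lies in more than $2^m$ of the sets $Q^+$.

Let $g_1$ be continuous with compact support. For $v\in Q$,
$$|\bar g_n(v)-g_1(v)|\le h^{-m}\int_{Q^+}|f_n-g_1|+o(1),$$
where the $o(1)$ is uniform and vanishes outside a fixed compact set. By Jensen's inequality and bounded overlap, the restriction of $\bar g_n-g_1$ to $[-B,B)^m$ has norm at most $C\|f_n-g_1\|_\Psi+o(1)$.

Every other cell has a side containing at most $2\ln^2n$ scores, so $\bar g_n\le2\ln^2n$ there. By (6), these cells carry total mass $O(n^{-0.3}\ln^2n)$. They therefore contribute $o(1)$ to $\int\Psi(\bar g_n)$. Hence $\limsup\|\bar g_n-g\|_\Psi\le C\|g-g_1\|_\Psi$, which can be made arbitrarily small.

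*Step 4: smoothing.* The mean value theorem on each cell gives
$$|K_{2T}*(\hat P_n-\bar g_n)|\le Ch\max_jT_j\cdot(w*\bar g_n),\qquad w(v)=\prod_jT_j(1+T_j|v_j|)^{-2}.$$
The right side tends to zero in $L_\Psi$, because $\|w\|_1=2^m$. Also $K_{2T}*\bar g_n\to g$ in $L_\Psi$. ∎

**Lemma 2.** *The following hold with constants independent of $T$.*

*(a) If $f\in L^2$ and $\mathcal Ff$ vanishes outside $W_n$, then $\|f^\#\|_2\le e^m\|f\|_2$.*

*(b) If $r\ge m-1$ and $f$ is a Schwartz function, then $\int\{(S_Tf)^\#\}^{1/2}d\gamma\le C\|f\|_\Psi^{1/2}$.*

*(c) $\|(K_T*f)^\#\|_1\le C\|f\|_1$.*

*Proof.* A function with bounded spectrum is entire, so
$$f^\#\le\sum_\alpha|T^{-\alpha}\partial^\alpha f|/\alpha!. \tag{7}$$
Plancherel's theorem gives (a). On functions with spectrum in $W_n$, the operator $T_j^{-1}\partial_j$ is convolution with $T_j^{-1}\partial_jK_{2T}$. The $L^1$ norm of this kernel is a constant $C_0$, which gives (c).

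For (b) we first derive Zygmund's inequality on $\mathbb R^m$. In one variable, $S_T$ is a combination of two modulated Hilbert transforms. It is therefore of weak type $(1,1)$ and bounded on $L^3$, uniformly in $T$ [21]. Splitting $f$ at height $y$ gives
$$|\{|S_Tf|>y\}|\le C\int\min\{|f|/y,\ |f|^3/y^3\}. \tag{8}$$
Let $\Theta_k(x)=x^2$ for $x\le1$ and $\Theta_k(x)=x\ln^k(ex)$ for $x>1$. Splitting the integral at $1$ and $x$ shows that
$$\int_0^\infty\min\{x/y,\ x^3/y^3\}\,d\Theta_k(y)\le C\Theta_{k+1}(x).$$
Hence $\int\Theta_k(|S_Tf|)\le C\int\Theta_{k+1}(|f|)$ in one variable. Apply (8) in the first variable and this bound in each of the others. By Fubini's theorem,
$$|\{|S_Tf|>1\}|\le C\int\Theta_{m-1}(|f|)\le C\int\Psi(|f|).$$

If $\|f\|_\Psi\le1$, applying this to $f/y$ gives $\gamma\{|S_Tf|>y\}\le C/y$ for $y\ge1$. By integration and homogeneity, $\int|S_Tf|^{1/2}d\gamma\le C\|f\|_\Psi^{1/2}$. Now use (7) and subadditivity of the square root. The bound is multiplied by $\sum_\alpha(C_0^{|\alpha|}/\alpha!)^{1/2}<\infty$. ∎

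### 7.2. Proofs of Theorem 1 and Corollary 1: strong consistency

**Proposition 1.** *Let $g\in L_\Psi$ with $r\ge\max(m-1,1)$. Let $b_n^m=o(n)$ and $b_n=O(n^{2/3})$. With probability one, for every admissible sequence, $\hat J\to J(c)<\infty$ and the floor changes $o(n)$ terms.*

*Proof.* Take $h=n^{-0.7}$ if $m=1$, and $h=\{n^{1/m}\max(b_n,n^{1/(2m)})\}^{-1/2}$ otherwise. Then $hb_n\to0$ and Lemma 1 applies. Fix a sample sequence in the event of that lemma, and any admissible sequence.

*Step 1: local error.* On $A_n$ we have $1/2\le\kappa\le1$. Since $1-\sqrt{1-x}\le x$ on $[0,1]$, we also have $(1-\kappa)|\mathcal C|\le\tau_n/2$ there. So $\rho_n=\hat g-S_T\hat P_n$ satisfies
$$\|\rho_n\|_2^2\le\tau_n^2|W_n|+\int_{W_n\setminus A_n}|\mathcal C|^2\to0. \tag{9}$$

Put $e_n(v)=\sup_{|u-v|_\infty\le h}|\hat g(u)-g(v)|$. Let $g_1$ be a Schwartz function with bounded spectrum; such functions are dense in $L_\Psi$. For large $n$,
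$$\hat g-g_1=\rho_n+S_T(K_{2T}*\hat P_n-g_1).$$
Lemmas 1 and 2 and the uniform continuity of $g_1$ give $\limsup\int e_n^{1/2}d\gamma\le C\|g-g_1\|_\Psi^{1/2}$. Therefore
$$\int e_n^{1/2}\,d\gamma\to0. \tag{10}$$

*Step 2: law of the fitted values.* Let $I$ be uniform on $\{1,\dots,n\}$, and let $\xi$ be uniform on the $h$-cell containing $\hat V_I$. Then $\xi$ has density $\bar g_n$, so its law tends to $P$ in total variation. Since $P\ll\gamma$, (10) gives
$$|\hat g(\hat V_I)-g(\xi)|\le e_n(\xi)\to0\quad\text{in probability}.$$
Also $|\hat V_I-\xi|_\infty\le h$. Hence $\hat c_I$ converges in law to $g(V_1)/\varphi_m(V_1)=c(U_1)$.

*Step 3: the upper tail.* Put $G=1+g+e_n$ and $R=G(\xi)^{1/2}\varphi_m(\xi)/\bar g_n(\xi)$. Then $\mathbb ER\le\int G^{1/2}d\gamma\le C$. Since $\hat g(\hat V_I)\le G(\xi)$,
$$\ln\max(\hat c_I,1)\le2\ln^+R+2\ln^+\bar g_n(\xi)+C(1+|\hat V_I|^2).$$
Each term on the right is uniformly integrable. For the first, use $\mathbb ER\le C$. For the third, use $\mathbb E\hat V_{Ij}^4\le3(n+1)/n$. For the second, use
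$$\int_{\bar g_n>M}\Psi(\bar g_n)\le4\int\Psi(|\bar g_n-g|)+4\int_{\bar g_n>M}\Psi(g)$$
together with $|\{\bar g_n>M\}|\le1/M$.

*Step 4: the floor.* Let $F^{-1}$ be the quantile function of $c(U_1)$. By Step 2, $\hat c_{(\lceil nt\rceil)}\to F^{-1}(t)$ for almost every $t\in(0,1)$. By (1), $F^{-1}(t)\ge t$. At each such $t$ the floor is therefore eventually inactive, so it changes $o(n)$ terms. Finally,
$$\hat J=\int_0^1\ln\max\{\hat c_{(\lceil nt\rceil)},\ \lceil nt\rceil/(2n)\}\,dt.$$
The integrand is at least $\ln(t/2)$, and its positive part is uniformly integrable by Step 3. The integral tends to the finite limit $\int_0^1\ln F^{-1}=J(c)$. ∎

*Proof of Theorem 1.* Take $r=d-1$. By (5) and Jensen's inequality, $\int\Psi(c)<\infty$ in each block. Since $\varphi_m\le1$, we have $\int\Psi(g)\le\int\Psi(c)$. Apply Proposition 1 to the three blocks. If $p=q=1$, then $MI=J(c_Z)$, which gives the last assertion. ∎

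*Proof of Corollary 1.* Lemma 1 with $\ell(x)=1+x$ and Plancherel's theorem give $\int_{W_n}|\mathcal C-\psi|^2\to0$ almost surely. Hence (4) holds. A density in $L^2$ belongs to $L_\Psi$ for every $r$, so Proposition 1 applies.

Almost surely $\hat P_n\to P$ weakly, so $\mathcal C\to\psi$ uniformly on compact sets. If the open set $\{\psi\ne0\}$ is connected, each of its points is joined to the origin by a path on which $|\psi|$ is bounded below. That point eventually belongs to the contiguous filter. Dominated convergence finishes the proof. ∎

### 7.3. Proof of Theorem 2: the integrability condition

We first record a consequence of (2), $\varphi_d\le1$ and $n^{-1}\sum_k\ln\{k/(2n)\}\ge-2$. For $y\ge1$,
$$\hat J\ge n^{-1}\#\{i:\hat g(\hat V_i)\ge y\}\,\ln y-2. \tag{11}$$

**Lemma 3.** *Let $d\ge3$. There is $\eta_0>0$ such that, for all large $T$, some probability density $f$ supported in $[-2,2]^d$ has univariate marginal densities at most $2$ and satisfies*
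$$f\le T^{3d/2},\qquad|\{f>0\}|\le1/T,\qquad|\{v\in[0,1]^d:S_Tf(v)\ge\eta_0\ln^{d-1}T\}|\ge\eta_0.$$

*Proof.* Let $a=\pi/(2T)$ and let $\sigma$ be uniform on $\{-1,1\}^d$. Direct calculation gives
$$M(x):=\mathbb ED_T(x-a\sigma)=\prod_j\frac{a\cos Tx_j}{\pi(a^2-x_j^2)},$$
$$M^*(x):=\mathbb E\{\sigma_1\cdots\sigma_dD_T(x-a\sigma)\}=\prod_j\frac{x_j\cos Tx_j}{\pi(a^2-x_j^2)}.$$
The first is the Rogosinski kernel. Its $L^1$ norm is finite and independent of $T$.

Let $s=\lfloor2\log_2T\rfloor$. Consider the disjoint boxes $\prod_j(2^{-k_j-1},2^{-k_j}]$ with integers $0\le k_j\le0.4s$ summing to $s$. Because $1/d<0.4$, there are at least $\eta s^{d-1}$ of them. Their sides are at least $T^{-0.8}/2$. Let $E$ be the part of their union where every $|\cos Tx_j|\ge1/2$. Then $|E|\ge\eta s^{d-1}2^{-s}$, and $|M^*|\ge(2\pi)^{-d}2^s$ on $E$.

Let $N=\lceil2^s/s^{d-1}\rceil$. Take $z_1,\dots,z_N$ uniform on $[-1,1]^d$ and copies $\sigma^{(1)},\dots,\sigma^{(N)}$ of $\sigma$, all independent. Let $\mu$ be the empirical law of the points $z_k+a\sigma^{(k)}$. For fixed $v\in[0,1]^d$, write
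$$S_T\mu(v)=N^{-1}\sum_kM(v-z_k)+\Sigma.$$
The first term has bounded absolute mean.

Given the $z_k$, the variable $\Sigma$ is a sum of independent centred terms, each a function of $2^d$ equally likely outcomes. If its conditional variance is $\varsigma^2$, its conditional fourth moment is at most $(3+2^d)\varsigma^4$. By Hölder's inequality, $\mathbb E(\Sigma^+\mid z)=\mathbb E(|\Sigma|\mid z)/2\ge\eta\varsigma$. The Paley–Zygmund inequality then gives $\Pr(\Sigma\ge\eta\varsigma\mid z)\ge\eta$.

By the Cauchy–Schwarz inequality, $\varsigma\ge N^{-1}\max_k|M^*(v-z_k)|$. Since $v-E\subset[-1,1]^d$ and $N|E|\ge\eta$, some $v-z_k$ lies in $E$ with probability bounded below. In that case $\varsigma\ge\eta s^{d-1}$. Thus
$$\Pr\{S_T\mu(v)\ge\eta\ln^{d-1}T\}\ge\eta\quad\text{for every }v\in[0,1]^d.$$
By Fubini's theorem, with probability bounded below, the set of $v$ at which this inequality holds has measure bounded below.

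Let $f$ be the convolution of $\mu$ with the uniform density on $[0,w]^d$, where $w=T^{-3/2}$. Then $f\le w^{-d}$ and $|\{f>0\}|\le Nw^d\le1/T$. Each coordinate of an atom has density at most $1/2$, and $Nw\ge T^{1/3}$. Chernoff's bound on $O(1/w)$ intervals of length $2w$ shows that all univariate marginals of $f$ are at most $2$ with probability tending to one.

Finally, put $\Omega(x)=\prod_jT/(1+T|x_j|)$. For $|u|_\infty\le2/T$,
$$|D_T(x+u)|+T^{-1}|\nabla D_T(x+u)|\le C\Omega(x),\qquad\sup_z\int\Omega(x-z)\,d\gamma(x)\le C\ln^dT. \tag{12}$$
Hence $\int_{[0,1]^d}|S_Tf-S_T\mu|\le CTw\ln^dT\to0$. Some realization therefore has all the stated properties. ∎

*Step 1: construction.* Enlarging $\Xi$, assume that $\Xi(x)\ge\ln^{d-2}(e+x)$. Put $M_0=1$. We choose $t_l=T_{n_l}$ recursively, and set
$$M_l=t_l^{3d/2},\qquad\epsilon_l=lM_{l-1}/\ln^{d-1}t_l.$$
Since $\Xi(x)=o(\ln^{d-1}x)$, we can take $t_l$ increasing and so large that
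$$M_{l-1}/t_l\le\epsilon_l\le2^{-l-2}\varphi(2)/M_{l-1},\qquad\epsilon_l\,\Xi(M_l^2)\le2^{-l}.$$
Let $f_l$ be given by Lemma 3 at $T=t_l$. Put $F=\sum_l\epsilon_lf_l$ and $\epsilon=\sum_l\epsilon_l\le\varphi(2)/4$. The univariate marginals $F_j$ of $F$ satisfy $F_j\le\varphi/2$. Define
$$g_0(v)=(1-\epsilon)^{1-d}\prod_j(\varphi-F_j)(v_j),\qquad g=g_0+F.$$
Then $2^{-d}\varphi_d\le g_0\le2^d\varphi_d$. The density $g$ has standard normal margins, so it defines a copula density $c_Z$.

*Step 2: integrability.* Since $\sum_l1/t_l<\infty$, almost every point lies in finitely many of the sets $\{f_l>0\}$. At points lying in none, $g/\varphi_d\le2^d$.

On the set where $l$ is the last such index, $g/\varphi_d\le CM_l$. This set has $g$-mass at most $\epsilon_l+(2^d+M_{l-1})/t_l\le C\epsilon_l$. Since $CM_l\le M_l^2$ for large $l$, it follows that $\int c_Z\Xi(c_Z)<\infty$. In particular $J(c_Z)<\infty$. By Proposition 1 with $r=d-2$, both $\hat J_X$ and $\hat J_Y$ have finite limits.

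*Step 3: large Fourier integrals.* The function $\epsilon_lS_{t_l}f_l$ is at least $\eta_0lM_{l-1}$ on a subset of $[0,1]^d$ of measure $\eta_0$. The contribution to $S_{t_l}g$ of $g_0$ and the earlier terms has $L^2$ norm at most $CM_{l-1}$. The later terms contribute at most $t_l^d\sum_{k>l}\epsilon_k\le1$ pointwise. By Chebyshev's inequality, for large $l$ the set $\{S_{t_l}g\ge\eta_0l/2\}$ has measure at least $\eta_0/2$ within $[0,1]^d$. Its $P$-probability is therefore bounded below.

*Step 4: transfer to the sample.* Let $h$, $I$ and $\xi$ be as in Proposition 1, with $b_n=T=T_n$. We claim that, with the data now random as well,
$$\hat g(\hat V_I)-S_Tg(V_I)\to0\quad\text{in probability}. \tag{13}$$
By Lemma 1, $\bar g_n\to g$ in $L^1$. So $u_n(\xi)\to0$ in probability whenever $u_n\ge0$ and $\int u_n\,d\gamma\to0$ in probability. Decompose the difference in (13) as
$$\{\rho_n+S_T(P_n-P)\}(\hat V_I)+S_T(\hat P_n-P_n)(\hat V_I)+\{S_Tg(\hat V_I)-S_Tg(V_I)\}.$$
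The first term tends to zero by (9), Lemma 2(a) and the bound $\mathbb E\|S_T(P_n-P)\|_2^2\le T^d/n$.

Put $\delta=n^{-2/5}$. Since $d\ge3$, we have $T\delta=o(n^{-1/15})$. The errors $R_{ij}/(n+1)-U_{ij}$ are uniformly $O_P(n^{-1/2})$. So, with probability tending to one, $|\hat V_i-V_i|_\infty\le\delta$ whenever $|\hat V_i|_\infty^2\le(\ln n)/10$. The other indices form a fraction $O(n^{-1/20})$. On this event, (12) gives
$$\int\{S_T(\hat P_n-P_n)\}^\#d\gamma\le C(T\delta+n^{-1/20})\ln^dT\to0.$$
When $|\hat V_I-V_I|_\infty\le\delta$, the third term is at most $CT\delta(\Omega*g)(\xi)$ in absolute value. The $\gamma$-integral of this bound also tends to zero. This proves (13).

By Step 3 and (13), with probability tending to one along $n_l$, a fixed positive fraction of the values $\hat g(\hat V_i)$ exceed $\eta_0l/4$. Now (11) gives $\hat J_Z\to\infty$ in probability. ∎

### 7.4. Proof of Theorem 3: the size of the window

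Write $T=T_n$ and $\lambda=T^d/n$. Proposition 1 gives $\hat J_X,\hat J_Y\to0$.

Consider any $m$ of the coordinates and the grid of mesh $1/T$. Let $\Gamma$ be $T^m/n^2$ times the number of ordered pairs $i\ne k$ whose scores share a cell. In one coordinate, two given scores share an interval with probability at most $(n+1)/\{(n-1)T\sqrt{2\pi}\}\le1/T$. Independence gives $\mathbb E\Gamma\le1$.

For a set $E$ of indices, the histogram of $n^{-1}\sum_{i\in E}\delta_{\hat V_i}$ has squared $L^2$ norm at most $T^m\#E/n^2+\Gamma$. By Lemma 2(a), every $f\in L^2$ with spectrum in $[-T,T]^m$ satisfies
$$n^{-1}\sum_{i\in E}|f(\hat V_i)|\le e^m\|f\|_2\,(T^m\#E/n^2+\Gamma)^{1/2}. \tag{14}$$
For $m<d$, take $f=S_T\hat P_n$, for which $n^{-1}\sum_if(\hat V_i)=\|f\|_2^2$. This gives
$$\mathbb E\int_{[-T,T]^m}|\mathcal C|^2\le C. \tag{15}$$

Now let $m=d$ and draw $t$ uniformly from $W_n$. Condition on $t$ and on the ranks in the first $d-1$ coordinates. Then $n\mathcal C(t)=\sum_i\alpha_i\beta_{\pi(i)}$, where $|\alpha_i|=|\beta_k|=1$ and $\pi$ is a uniform permutation. By (15), the averages $\bar\alpha$ and $\bar\beta$ have modulus at most $1/2$ with probability tending to one.

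The variances of the real and imaginary parts of this sum add up to
$$n^2(1-|\bar\alpha|^2)(1-|\bar\beta|^2)/(n-1).$$
On the above event, one of them is therefore at least $n/4$.

Bolthausen's theorem [3] states the following. If $(x_{ik})$ is a real array with zero row and column sums and $\sum_ix_{i\pi(i)}$ has variance $\varsigma^2$, then the Kolmogorov distance of the standardized sum from $N(0,1)$ is at most $C\sum_{i,k}|x_{ik}|^3/(n\varsigma^3)$. After centring, this bound is $O(n^{-1/2})$ here. Whatever the conditional mean of the sum, we obtain
$$\Pr\{|\mathcal C(t)|\ge\tau_n\}\ge\Phi(-4)-o(1).$$
Thus, with probability bounded below, both $|A_n|\ge\eta|W_n|$ and $\Gamma\le\sqrt\lambda$.

On this event put
$$y=n^{-1}\sum_i\hat g(\hat V_i)=(2\pi)^{-d}\int_{A_n}\kappa|\mathcal C|^2.$$
Since $1/2\le\kappa\le1$, we have $y\ge\eta\lambda$ and $\|\hat g\|_2^2\le y$. Apply (14) to $E=\{i:\hat g(\hat V_i)\ge y/2\}$. It gives
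$$y/2\le e^d\sqrt y\,(\lambda\#E/n+\Gamma)^{1/2},$$
so $\#E/n$ is bounded below. The result follows from (11). ∎

### 7.5. Proof of Theorem 4: the tapered estimator

For (a), repeat the proof of Proposition 1 with $r=1$ and $\rho_n=0$. Replace $S_T$ by convolution with $K_T$, and Lemma 2(b) by Lemma 2(c).

For (b), it suffices to show in each block that $\tilde J=n^{-1}\sum_iL(V_i)+o_P(n^{-1/2})$. Write $\lesssim$ for a bound in probability up to a power of $\ln n$, uniform in any point or index displayed. Note that $T^{m+2}\le n^{1/4}$ and $T^2\le n^{1/8}$.

*Step 1: preliminary bounds.* Put $\Delta_i=\hat V_i-V_i$ and $k'=\min(k,n+1-k)$. By Chernoff's bound, with probability tending to one, the $k$th uniform order statistic is within $C\sqrt{k'\ln n}/n$ of $k/(n+1)$ whenever $k'\ge\ln^2n$. Since $\varphi\{\Phi^{-1}(u)\}\ge\eta\min(u,1-u)$, the corresponding squared score error is at most $C\ln n/k'$. The remaining squared errors are uniformly $O_P(\ln n)$. Hence
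$$\sum_i|\Delta_i|^2\lesssim1. \tag{16}$$

By tameness, $g$ varies by a bounded factor on the ball of radius $(1+|v|)^{-C}$ about $v$. Its normal margins then force $g(v)\le Ce^{-\eta|v|^2}$. So $g$ is a Schwartz function, and $\|K_T*g-g\|_\infty=O(n^{-2})$.

For fixed $a>0$, let $G_a=\{g\ge an^{-2/3}\}$. This set lies in a ball of radius $C\sqrt{\ln n}$, and
$$|G_a|\lesssim1,\qquad P(G_a^c)\lesssim n^{-2/3}.$$
Within distance $T^{-1/2}$ of a point of $G_a$, the density $g$ changes by a factor $1+o(1)$. Hence, for a fixed Schwartz function $w$ and $w_T=T^mw(T\,\cdot)$, we have $|w_T|*g\le Cg$ on $G_{1/2}$. Bernstein's inequality on an $n^{-3}$-net gives
$$|w_T*(P_n-P)|\lesssim(T^mg/n)^{1/2}\le g\quad\text{on }G_{1/2}. \tag{17}$$

*Step 2: linearization.* Put $\varepsilon=\varepsilon_1+\varepsilon_2$, where
$$\varepsilon_1=K_T*(P_n-P),\qquad\varepsilon_2(v)=-n^{-1}\sum_k\nabla K_T(v-V_k)^\top\Delta_k.$$
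Taylor's formula and (16) give $\|\tilde g-g-\varepsilon\|_\infty\lesssim T^{m+2}/n\le n^{-3/4}$. By (16), (17) and the Cauchy–Schwarz inequality,
$$|\varepsilon|+T^{-1}|\nabla\varepsilon|\lesssim(n^{-3/4}g)^{1/2}\quad\text{on }G_{1/2}.$$

Call $i$ *good* if $V_i\in G_1$ and $|\Delta_i|\le T^{-1/2}$. The number of other indices is $\lesssim n^{1/3}$. For good $i$, the segment from $V_i$ to $\hat V_i$ lies in $G_{1/2}$, where $|\varepsilon|/g\lesssim n^{-1/24}$. Expand the logarithm and move $\varepsilon/g$ along this segment to obtain
$$|\ln\tilde c_i-L(\hat V_i)-(\varepsilon/g)(V_i)|\lesssim n^{-3/4}/g(V_i)+T^2|\Delta_i|^2. \tag{18}$$
Since $\mathbb E\{1_{G_1}(V_1)/g(V_1)\}=|G_1|$, the sum of the right side over good $i$, divided by $n$, is $\lesssim n^{-3/4}$. Also $\tilde c_i/c(U_i)\to1$ in probability, uniformly over good $i$.

*Step 3: the linear term is negligible.* Let
$$\zeta(x,y)=1_{G_1}(x)K_T(x-y)/g(x),\qquad u(y)=\int_{G_1}K_T(x-y)\,dx.$$
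The function $|u-1|+T^{-1}|\nabla u|$ is bounded, and it is $O(n^{-2})$ on $G_4$. Step 1 also gives
$$\mathbb E\zeta(V_1,V_2)^2+\mathbb E|\zeta(V_1,V_1)|+T^{-2}\mathbb E|\nabla_y\zeta(V_1,V_2)|^2\lesssim T^m.$$
Now
$$n^{-1}\sum_i(1_{G_1}\varepsilon_1/g)(V_i)=(P_n-P)u+(P_n-P)^{\otimes2}\zeta.$$
The first term is $o_P(n^{-1/2})$, because ${\rm Var}\,u(V_1)\to0$. The second is a degenerate V-statistic and is $\lesssim T^m/n$.

Next,
$$n^{-1}\sum_i(1_{G_1}\varepsilon_2/g)(V_i)=n^{-1}\sum_k\Delta_k^\top\Lambda_k,\qquad\Lambda_k=n^{-1}\sum_{i\ne k}\nabla_y\zeta(V_i,V_k),$$
where we used $\nabla K_T(0)=0$. Conditioning on $V_k$ gives
$$\mathbb E|\Lambda_k|^2\lesssim T^2n^{-2/3}+T^{m+2}/n\le2n^{-1/2}.$$
By (16) and the Cauchy–Schwarz inequality, this term is $\lesssim n^{-3/4}$.

*Step 4: ranks have no first-order effect.* Since the $j$th margin of $g$ is $\varphi$,
$$\mathbb E\{\partial_jL(V_1)\mid V_{1j}=v\}=\{\varphi'(v)+v\varphi(v)\}/\varphi(v)=0.$$
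Given $V_{1j},\dots,V_{nj}$, the $\Delta_{ij}$ are fixed and the $\partial_jL(V_i)$ are independent and centred. Their largest conditional variance is $O_P(n^{1/2})$, since $\mathbb E\{\partial_jL(V_1)\}^4<\infty$. By (16),
$$\Big|n^{-1}\sum_i\partial_jL(V_i)\Delta_{ij}\Big|\lesssim n^{-3/4}.$$
The $V_i$ and $\hat V_i$ are uniformly $O_P(\sqrt{\ln n})$, so the averaged second-order Taylor remainder of $L$ is $\lesssim1/n$. Thus $n^{-1}\sum_i\{L(\hat V_i)-L(V_i)\}=o_P(n^{-1/2})$.

*Step 5: exceptional indices.* With probability tending to one, the following holds: if the floor is active at some $k\ge n^{2/5}$, then at least $3k/4$ good indices satisfy $c(U_i)\le2k/(3n)$. By (1) and Chernoff's bound, the latter event has probability at most $e^{-\eta k}$. So, with probability tending to one, the floor changes at most $n^{2/5}$ terms.

Every floored logarithm is $O(\ln n)$, and $|L(\hat V_i)|+|(1_{G_1}\varepsilon/g)(V_i)|\lesssim1$. Indices that are floored or not good therefore contribute $\lesssim n^{-3/5}$ to each average. Combining this with (18) and Steps 3 and 4 proves the expansion. The summands have finite variance by tameness, so the central limit theorem applies. ∎

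## References

[1] A. Bernacchia, S. Pigolotti, Self-consistent method for density estimation, J. R. Stat. Soc. Ser. B 73 (2011) 407–422.

[2] T. B. Berrett, R. J. Samworth, M. Yuan, Efficient multivariate entropy estimation via k-nearest neighbour distances, Ann. Statist. 47 (2019) 288–318.

[3] E. Bolthausen, An estimate of the remainder in a combinatorial central limit theorem, Z. Wahrsch. Verw. Gebiete 66 (1984) 379–386.

[4] S. Bouzebda, I. Elhattab, Uniform-in-bandwidth consistency for kernel-type estimators of Shannon's entropy, arXiv:0807.2153.

[5] L. Devroye, L. Györfi, Nonparametric Density Estimation: The $L_1$ View, Wiley, 1985.

[6] L. Devroye, L. Györfi, On the consistency of the Kozachenko–Leonenko entropy estimate, arXiv:2102.12952.

[7] G. Geenens, A. Charpentier, D. Paindaveine, Probit transformation for nonparametric kernel estimation of the copula density, Bernoulli 23 (2017) 1848–1873.

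[8] R. Getsadze, On the divergence in measure of multiple Fourier series, Soobshch. Akad. Nauk Gruzin. SSR 122 (1986).

[9] Y. Han, J. Jiao, T. Weissman, Y. Wu, Optimal rates of entropy estimation over Lipschitz balls, Ann. Statist. 48 (2020) 3228–3250.

[10] S. V. Konyagin, Divergence with respect to measure of multiple Fourier series, Math. Notes 44 (1988).

[11] T. A. O'Brien, K. Kashinath, N. R. Cavanaugh, W. D. Collins, J. P. O'Brien, A fast and objective multidimensional kernel density estimation method: fastKDE, Comput. Statist. Data Anal. 101 (2016) 148–160.

[12] D. Pál, B. Póczos, C. Szepesvári, Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs, arXiv:1003.1954.

[13] W. Rogosinski, Über die Abschnitte trigonometrischer Reihen, Math. Ann. 95 (1926). (Source of the kernel $M$ in Lemma 3.)

[14] S. Purkayastha, P. X.-K. Song, fastMI: a fast and consistent copula-based nonparametric estimator of mutual information, J. Multivariate Anal. 201 (2024); arXiv:2212.10268.

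[15] S. Purkayastha, P. X.-K. Song, Asymmetric predictability in causal discovery: an information theoretic approach, arXiv:2210.14455.

[16] D. N. Politis, J. P. Romano, Multivariate density estimation with general flat-top kernels of infinite order, J. Multivariate Anal. 68 (1999) 1–25.

[17] J. Silva, S. Narayanan, Nonproduct data-dependent partitions for mutual information estimation: strong consistency and applications, IEEE Trans. Signal Process. 58 (2010) 3497–3511.

[18] E. M. Stein, On limits of sequences of operators, Ann. of Math. 74 (1961) 140–170.

[19] G. Tkebuchava, Subsequences of partial sums of multiple Fourier and Fourier–Walsh series, Bull. Georgian Acad. Sci.

[20] Q. Wang, S. R. Kulkarni, S. Verdú, Divergence estimation of continuous distributions based on data-dependent partitions, IEEE Trans. Inform. Theory 51 (2005) 3064–3074.

[21] A. Zygmund, Trigonometric Series, Vols. I and II, second ed., Cambridge University Press, 1959.
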